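# THE LIMITS OF BENIGN MISFITTING IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In benign misfitting, every sufficiently accurate predictor in the span of the training inputs fits them worse than the zero predictor does. Existing asymptotic examples change the distribution with the sample size $n$ and let the dimension $d$ grow much faster than $n$. We determine how far each feature can be relaxed in noiseless Gaussian regression with arbitrary covariance.

First, fix one distribution with finite covariance trace and unit label variance, allowing a true coefficient vector of infinite norm. Given an infinite set of sample sizes, we ask for which $C>1$ misfitting can be required of all span predictors within a factor $C$ of the best span risk. The threshold is exactly $2^{\omega}$, where $(\log n)^{\omega}$ is the ratio across the longest recurring gaps in the set. Such misfitting cannot hold at every large $n$, but it can hold on a set of logarithmic density one. A non-Gaussian example needs no gaps.

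Second, for all $d>n$, we bound the best span predictor's expected training loss in terms of $d/n$ and its expected test risk. The bound is asymptotically attained. It shows that this predictor can misfit exactly when $d/n$ exceeds two.

## 1 WHY HOLDING THE PROBLEM FIXED MATTERS

Can a learner outgrow benign misfitting by collecting more data? Ranade & Sahai (2026) found the phenomenon in a stylized one-spike model. Anonymous (2026), *Benign Misfitting Beyond One Spike*, established it for Gaussian inputs with spike strengths $\gamma_1\ge\dots\ge\gamma_p$ and $d_0$ unit-variance nuisance directions. For $p\ll n$ and $d_0/\gamma_p^2\ll n\ll d_0/\gamma_1$, the training span contains accurate predictors, and all of them have diverging training loss.

That limit uses a new distribution at each $n$. Any one of those distributions has a bounded window, and beyond it interpolation works. An infinite-dimensional distribution can have infinitely many windows. If they could overlap indefinitely, more data would never reconcile fit with accuracy.

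For Gaussian inputs with finite trace they cannot, and Theorem 1 says how long the interruptions must be. Suppose that every span predictor within a factor $C>1$ of the best span risk is to misfit. Then infinitely many ranges of sample sizes, with endpoint ratio at least $(\log n)^{\log_2C-o(1)}$, must be exempt. The exponent is sharp, and the exempt ranges can be placed as sparsely as we wish. In the matching construction, a least-squares rule that knows nothing about the distribution reaches the accuracy at which misfitting is required.

The exponent comes from a count. As $n$ approaches the effective nuisance dimension $D$, each spike can require misfitting only while $\log(D/n)$ falls by half. About $\log_2\log D$ spikes are therefore needed, and learning each one must divide the risk by $C$. The risk is then about $(\log D)^{-\log_2C}$. Training loss exceeds risk by a factor of order at most $D/n$, so misfitting stops before $n$ reaches $D$. Finite trace prevents $D$ from staying far ahead of $n$ forever.

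The second question is how much overparameterization is needed. Let $R$ be the expected risk of the best span predictor in dimension $d=\tau n>n$. For every covariance and target, its expected training loss is at most $\tau R-(\tau-1)R^2$ (Theorem 3). This is at most the zero predictor's expected loss when $\tau\le2$. Strong directions irrelevant to the label attain the bound asymptotically, and they produce misfitting at every $\tau>2$. A single spike needs $\tau>9$. This theorem concerns what the span contains. We do not claim that its extremal predictor can be learned.

Bartlett et al. (2020) showed that benign overfitting is far more restrictive for a fixed covariance than for one that changes with $n$. Theorem 1 answers the corresponding question for misfitting. Gluing hard problems into one distribution is a classical device (Devroye, 1982; Antos & Lugosi, 1998), and our construction glues windows of the kind found in the two papers above. The new results are the obstruction for all covariances, the exact exponent, and the sharp dimension bound. Appendix C gives further comparisons.

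## 2 GAPS BETWEEN SAMPLE SIZES SET THE PRICE OF FITTING

A *Gaussian problem* consists of a finite or infinite sequence of variances $\lambda_j>0$ with $\sum_j\lambda_j<\infty$, and a unit vector $\beta$. With $\Sigma=\operatorname{diag}(\lambda_j)$, each training or test pair is an independent copy of

$$x=\Sigma^{1/2}\xi,\qquad y=\beta^\top\xi,\qquad \xi_j\overset{\rm iid}{\sim}\mathcal N(0,1).\tag{1}$$

The series for $y$ converges almost surely. We do not require $\|\Sigma^{-1/2}\beta\|<\infty$. The end of Section 3 explains the effect of that requirement.

Let $Z$ have the $n$ training vectors $\xi$ as its columns, and let $X=\Sigma^{1/2}Z$. A *span predictor* is $u=X\alpha$ with $\alpha\in\mathbb R^n$. Its residual, test risk and training loss are

$$r=\beta-\Sigma Z\alpha,\qquad \mathcal E(u)=\|r\|^2,\qquad L(u)=\tfrac1n\|Z^\top r\|^2.\tag{2}$$

The zero predictor has risk one and training loss $L_0\sim\chi_n^2/n$. The *best span predictor* $u_*$ minimizes $\mathcal E$ over the span. Every deterministic learning rule that commutes with orthogonal maps of the inputs returns a span predictor, because reflection across the span fixes the data. This is the reflection used by Anonymous (2026, Section 3).

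Let $S$ be an infinite set of sample sizes. We say that *misfitting is forced at factor $C$ along $S$* if, with probability tending to one along $S$, every span predictor with $\mathcal E(u)\le C\,\mathcal E(u_*)$ has $L(u)>L_0$. Write $n^+$ for the successor of $n$ in $S$, and define the *gap exponent*

$$\omega(S)=\limsup_{n\in S}\frac{\log(n^+/n)}{\log\log n^+}\in[0,\infty].\tag{3}$$

Our learner $\widehat u_\varepsilon$ takes the span of the first $\lfloor\varepsilon n\rfloor$ inputs and minimizes squared error over it on the remaining training pairs. Its training loss is still measured on all $n$ pairs.

**Theorem 1** (The gap exponent determines the factor). *Let $S$ be an infinite set of positive integers.*

*(a) Fix any Gaussian problem, any $C>2^{\omega(S)}$, and any $\delta>0$. Along some infinite subset of $S$, with probability tending to one, there is a span predictor with*

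$$\mathcal E(u)\le C\,\mathcal E(u_*)\qquad\text{and}\qquad L(u)\le\delta .$$

*(b) If $\omega(S)>0$, one Gaussian problem has the following property. For every $1\le C<2^{\omega(S)}$ there is $\varepsilon>0$ such that, along all of $S$,*

$$\mathcal E(\widehat u_\varepsilon)\xrightarrow{\mathbb P}0,\qquad \min\{L(u):u\text{ in the span},\ \mathcal E(u)\le C\,\mathcal E(\widehat u_\varepsilon)\}\xrightarrow{\mathbb P}\infty .$$

Since $\mathcal E(u_*)\le\mathcal E(\widehat u_\varepsilon)$, part (b) forces misfitting at each such factor. The set of all integers and the set of powers of two both have $\omega=0$, so no factor $C>1$ can be forced along either. Any set along which such a factor is forced has lower natural density zero.

In the other direction, delete the intervals $[N_k,N_k(\log N_k)^k]$ with $N_k=\exp(e^k)$. The remaining integers have logarithmic density one and $\omega=\infty$. One problem forces every finite factor along them.

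### 2.1 HOW THE SPECTRUM CONTROLS BOTH LOSSES

In a fixed finite dimension the span eventually contains the true predictor, and part (a) is immediate. Assume through Section 3 that the spectrum is infinite. For $t>0$, set

$$q(t)=\sum_j\min\Big(1,\frac{\lambda_j}t\Big),\quad m(t)=\sum_j\min\Big(1,\frac{\lambda_j}t\Big)^2,\quad H(t)=\sum_j\beta_j^2\min\Big(1,\frac t{\lambda_j}\Big)^2.$$

Both $q$ and $m$ are continuous and decrease strictly from $\infty$ to $0$. The function $H\le1$ is nondecreasing and tends to zero as $t\downarrow0$. Put

$$\rho(t)=q(t)/m(t)\ge1,\qquad D(t)=q(t)^2/m(t).$$

The effective dimension $D$ is nonincreasing. Indeed, let $k(t)=\#\{j:\lambda_j>t\}$. Away from the eigenvalues, $(tq)'=k$ and $(t^2m)'=2tk$, so $(\log D)'=(2k/t)(1/q-1/m)\le0$.

Fix $\kappa\ge32$ and define two thresholds by

$$m(a_n)=\kappa n,\qquad q(b_n)=n/\kappa .\tag{4}$$

The next lemma says that directions below $a_n$ cannot be learned, and that directions above $b_n$ can be learned with good training fit.

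**Lemma 2** (Three bounds for every spectrum). *With probability tending to one, every span predictor satisfies*

$$\mathcal E(u)\ge(1-16/\kappa)H(a_n),\tag{5}$$

$$L(u)\le225\,\kappa\,\rho(a_n)^2\,\mathcal E(u),\tag{6}$$

*and some span predictor $u_{\rm fit}$ satisfies*

$$\mathcal E(u_{\rm fit})\le(1+4/\sqrt\kappa)^2H(b_n),\qquad L(u_{\rm fit})\le400H(b_n).\tag{7}$$

Appendix A proves the lemma.

## 3 FINITE TRACE FORCES GAPS

We first record what finite trace implies. Define $t_i$ by $q(t_i)=2^i$, and put $\rho_i=\rho(t_i)$. Then $m(t_i)=2^i/\rho_i\to\infty$ and $D(t_i)=2^i\rho_i$.

The capped traces $\theta_i=2^it_i=\sum_j\min(t_i,\lambda_j)$ are positive, and they tend to zero by dominated convergence. They also satisfy

$$\theta_i-\theta_{i+1}\le t_i\,k(t_{i+1})\le t_i\,m(t_{i+1})=2\theta_i/\rho_{i+1}.$$

If $\sum_i1/\rho_i$ converged, the bound $\theta_{i+1}\ge(1-2/\rho_{i+1})\theta_i$ would give $\theta_i$ a positive limit. Hence

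$$\sum_i1/\rho_i=\infty.\tag{8}$$

*Proof of Theorem 1(a).* Choose $\omega(S)<\nu<\nu'<\log_2C$, and then choose $\kappa\ge32$ with

$$2^{\nu'}(1+4/\sqrt\kappa)^2\le C(1-16/\kappa).$$

Consider the two deterministic conditions

$$H(a_n)<2^{-\nu'}H(b_n),\qquad 900\,\kappa\,\rho(a_n)^2H(b_n)>\delta.\tag{9}$$

Work on the event of Lemma 2, with $n$ large. If the first condition fails, then (5), (7) and $H(b_n)\to0$ show that $u_{\rm fit}$ is the required predictor. If the second fails, then $\mathcal E(u_*)\le4H(b_n)$ and (6) show that $u_*$ is. It therefore suffices to prove that (9) fails for infinitely many $n\in S$.

Suppose otherwise. After discarding finitely many elements, every $n\in S$ satisfies (9) and

$$n^+\le n(\log n^+)^\nu.\tag{10}$$

We will contradict (8). Constants $c>0$ and $O(\cdot)$ below do not depend on the indices $i,j,l$.

**Successive windows divide the risk.** Let $n_0=\min S$, and let $n_{j+1}$ be the least element of $S$ that is at least $\kappa q(a_{n_j})$. This threshold is at least $\kappa^2n_j$. By (4), $b_{n_{j+1}}\le a_{n_j}$. The first condition in (9), and (10) at the predecessor of $n_{j+1}$, give

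$$H(b_{n_j})\le2^{-\nu'j},\qquad n_{j+1}\le\kappa\,q(a_{n_j})(\log n_{j+1})^\nu.\tag{11}$$

**Small risk requires large amplification.** For large $i$, let $j=j(i)$ be the largest index with $\kappa n_j\le m(t_i)$. Then $j(i)\to\infty$. Let $n\ge n_j$ be the largest element of $S$ with $\kappa n\le m(t_i)$.

Since $n\le2^i$, (10) gives $\log n^+=O(i)$, and so $m(t_i)<\kappa n^+=O(i^\nu)\,n$. Also $a_n\ge t_i$, so $D(t_i)\ge D(a_n)=\kappa n\,\rho(a_n)^2$. The second condition in (9), with $H(b_n)\le H(b_{n_j})$, now yields

$$\rho_i^2=\frac{D(t_i)}{m(t_i)}\ge c\,i^{-\nu}\rho(a_n)^2\ge c\,i^{-\nu}2^{\nu'j}.\tag{12}$$

**Approaching the effective dimension takes many windows.** For $l\le j$ we have $a_{n_l}\ge t_i$, and therefore

$$q(a_{n_l})=\sqrt{\kappa n_lD(a_{n_l})}\le\sqrt{\kappa n_lD(t_i)}\le2^i.$$

By (11), $\log n_{l+1}=O(i)$ and

$$n_{l+1}\le O(i^\nu)\sqrt{n_lD(t_i)}\le O(i^\nu)\,2^i.\tag{13}$$

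Put $v_l=\log(D(t_i)/n_l)$. Inequality (13) says that $v_{l+1}\ge v_l/2-O(\log i)$. Since $v_0\ge i/2$ for large $i$, iteration gives

$$v_{j+1}\ge2^{-j-2}\,i-O(\log i).$$

Let $I$ be the set of large $i$ with $\rho_i\le i^2$. For $i\in I$, the inequality $\kappa n_{j+1}>m(t_i)$ gives $v_{j+1}<\log(\kappa\rho_i^2)=O(\log i)$. Thus $i/\log i=O(2^j)$. It follows that $\log i=O(j)$ and $i=O(j2^j)$. Substituting into (12) gives

$$\rho_i\ge c\,j^{-\nu/2}\,2^{(\nu'-\nu)j/2}\qquad(i\in I).\tag{14}$$

**Summing over the windows.** For $i\in I$, (13) and the definition of $j$ give

$$2^i/(\kappa i^2)<n_{j+1}\le O(i^\nu)\,2^i.$$

So $|i-\log_2n_{j+1}|=O(\log i)=O(j)$. Each value of $j$ therefore arises from $O(j)$ indices in $I$. By (14),

$$\sum_{i\in I}\frac1{\rho_i}\le\sum_jO(j^{1+\nu/2})\,2^{-(\nu'-\nu)j/2}<\infty.$$

Every large index outside $I$ has $1/\rho_i<i^{-2}$. This contradicts (8). □

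**A finite-norm target forces longer gaps.** Suppose $\|\Sigma^{-1/2}\beta\|<\infty$. We have $H(t)\le t\|\Sigma^{-1/2}\beta\|^2$ and $b_nn/\kappa\le\operatorname{tr}\Sigma$, so $H(b_n)=O(1/n)$. If misfitting is forced at some factor $C\ge1$ along $S$, then (6) and (7) give $D(a_n)\ge cn^2$ for large $n\in S$.

By (8), infinitely many $i$ have $\rho_i\le i^2$. For these $i$, the largest $n\in S$ with $\kappa n\le m(t_i)$ satisfies $cn^2\le i^22^i$ and $n^+>2^i/(\kappa i^2)$. Hence $\limsup\log n^+/\log n\ge2$. To cover sets with shorter gaps, part (b) must allow a coefficient vector of infinite norm.

## 4 A LADDER OF SPIKES FILLS THE RANGE BETWEEN TWO GAPS

The construction has one nuisance block for each selected gap of $S$, and the block's dimension lies inside that gap. Spikes of decreasing strength cover the sample sizes since the previous selected gap.

*Proof of Theorem 1(b).* Choose $0<\nu_k<\nu_k'<\nu_k''<\omega(S)$ with $\nu_k\uparrow\omega(S)$, and put $C_k=2^{\nu_k}$. We build the problem in stages. Let $w_k$ be the label variance not assigned before stage $k$, starting from $w_1=1$.

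**The stages.** At stage $k$, choose $N=N_k\in S$ with $N^+\ge N(\log N)^{\nu_k''}$. By (3), $N$ can be arbitrarily large. Suppressing some stage indices, define

$$\Lambda=(\log N)^{\nu_k'},\quad \Omega=\log\log N,\quad \ell=\lceil\log_2\log N\rceil,\quad d_k=\lceil e\Lambda N\rceil,$$

$$\tau_l=\Lambda N^{2^{-l}},\quad G_l=w_kC_k^{-l}\quad(0\le l\le\ell),\qquad \gamma_l=\sqrt{\Omega\,\tau_{l-1}}\quad(1\le l\le\ell).$$

The stage has $d_k$ nuisance coordinates, each with variance $\sigma_k$ and target coefficient zero. It also has $\ell$ spikes. Spike $l$ has variance $\sigma_k\gamma_l$ and squared target coefficient $G_{l-1}-G_l$. Set $w_{k+1}=G_\ell$. Since $w_k\to0$, the complete target is a unit vector, and $G_l$ is the label variance remaining after spike $l$.

Let $p_k$ count the coordinates in stages $1,\dots,k$. Take $N$ beyond the previous selected gap, and so large that $\Omega\ge1$ and

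$$p_k\le\frac{N^+}k,\qquad \ell\le\frac{\sqrt N}k,\qquad \sum_{l\ge2}\gamma_l^2\le d_k,\tag{15}$$

$$\frac1\Omega\sum_{h\ge0}C_k^{h+1}e^{1-2^h}\le\frac1k,\qquad \frac{\Lambda G_\ell}{\Omega}\ge k.\tag{16}$$

All five conditions hold for large $N$. The first uses $\nu_k'<\nu_k''$. The sum in the third is at most $\ell\Omega\Lambda\sqrt N$. The last uses $G_\ell\ge w_kC_k^{-1}(\log N)^{-\nu_k}$ and $\nu_k<\nu_k'$.

Finally, starting from $\sigma_0=1$, take $\sigma_k$ so small that the stage has trace at most $\sigma_{k-1}/2$ and

$$d_k\,\sigma_k^2/\sigma_{k-1}^2\le G_\ell/k.\tag{17}$$

The total trace is finite, and all stages after $k$ together have trace at most $\sigma_k$.

**Choosing a spike for each sample size.** Every large $n\in S$ lies in $[N_{k-1}^+,N_k]$ for some $k$, with $k\to\infty$. Rescaling all variances by one constant does not change the attainable losses, so take $\sigma_k=1$ in the analysis.

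Put $\tau=d_k/n$. Since $N^{2^{-\ell}}\le e$, we have $\tau_\ell\le e\Lambda\le\tau\le\tau_0$. In particular, $\tau\to\infty$ by (16). Choose $l\in\{1,\dots,\ell\}$ with $\tau_l\le\tau\le\tau_{l-1}$.

Let $J$ consist of all earlier stages and spikes $1,\dots,l$ of stage $k$. Let $T$ be its complement. If $l\ge2$, then $\tau\le\tau_1$ gives $n\ge\sqrt N$. Thus (15) implies

$$|J|=o(n),\qquad \operatorname{tr}\Sigma_T^2\le3d_k,\qquad \|\beta_T\|^2=G_l.$$

**The learner reaches risk close to $G_l$.** Since $N^{2^{1-l}}\ge e$, we have $\tau_{l-1}/\tau_{l-1-h}\le e^{1-2^h}$ for $0\le h<l$. Using (17) for the earlier stages and (16) for the current one,

$$\tau\|\Sigma_J^{-1}\beta_J\|^2\le\frac{G_l}k+\sum_{h=0}^{l-1}\frac{G_{l-1-h}\,\tau_{l-1}}{\Omega\,\tau_{l-1-h}}\le\frac{2G_l}k.\tag{18}$$

Fix $0<\varepsilon\le1/10$. Apply (A.3) to the first $\lfloor\varepsilon n\rfloor$ inputs. By (18), the second term of (A.3) is $O_{\mathbb P}(\sqrt{G_l/k})$. Their span therefore contains a predictor with risk at most $(1+o_{\mathbb P}(1))G_l$. The least-squares bound (A.5) then gives, with probability tending to one,

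$$\mathcal E(\widehat u_\varepsilon)\le(1+9\varepsilon)G_l.\tag{19}$$

The right side tends to zero.

**Risk below $G_{l-1}$ requires misfitting.** Let $U$ be $T$ together with spike $l$. Then $\|\beta_U\|^2=G_{l-1}$, and every variance in $U$ is at most $\gamma_l$. If $\mathcal E(X\alpha)\le(1-\varepsilon)^2G_{l-1}$, Cauchy–Schwarz gives

$$\beta_U^\top\Sigma_UZ_U\alpha=G_{l-1}-\beta_U^\top r_U\ge\varepsilon G_{l-1}.$$

With probability tending to one, three bounds hold:

$$\|Z_U^\top\Sigma_U\beta_U\|\le2\gamma_l\sqrt{nG_{l-1}},\qquad \|Z^\top\beta\|\le2\sqrt n,\qquad Z^\top\Sigma Z\succeq\tfrac12d_kI_n.$$

The last is (A.1) applied to the stage's nuisance block. On this event, every such predictor has $\|\alpha\|\ge\varepsilon\sqrt{G_{l-1}}/(2\gamma_l\sqrt n)$, and so

$$\sqrt{L(X\alpha)}\ge\frac{d_k\|\alpha\|}{2\sqrt n}-2\ge\frac\varepsilon4\,\frac\tau{\gamma_l}\sqrt{G_{l-1}}-2\ge\frac\varepsilon4\sqrt k-2.\tag{20}$$

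The final step uses $(\tau/\gamma_l)^2\ge\tau_l^2/(\Omega\tau_{l-1})=\Lambda/\Omega$ and (16).

Given $C<2^{\omega(S)}$, choose $\varepsilon$ so that $C(1+9\varepsilon)\le(1-\varepsilon)^2C_k$ for all large $k$. Because $G_{l-1}=C_kG_l$, (19) shows that (20) applies to every span predictor with risk at most $C\,\mathcal E(\widehat u_\varepsilon)$. □

## 5 HOW MANY DIMENSIONS DOES MISFITTING NEED? MORE THAN TWICE THE SAMPLE SIZE

We now allow the problem to depend on $n$, but limit its dimension. The upper bound below holds at every finite size and needs no condition on the spectrum.

**Theorem 3** (A sharp bound on the best span predictor's training loss). *Consider any Gaussian problem of dimension $d>n$. With $\tau=d/n$ and $R=\mathbb E\,\mathcal E(u_*)$,*

$$\mathbb E\,L(u_*)\le\tau R-(\tau-1)R^2=1+(1-R)\big[(\tau-1)R-1\big].\tag{21}$$

*Conversely, fix $\tau>1$ and $R\in(0,1)$. There are Gaussian problems with $d/n\to\tau$ for which $\mathcal E(u_*)\to R$ and $L(u_*)\to\tau R-(\tau-1)R^2$, in probability and in mean.*

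For $d\le2n$, (21) gives $\mathbb EL(u_*)\le1=\mathbb EL_0$. More generally, misfitting in expectation at risk $R$ requires $d/n>1+1/R$. For every $\tau>2$ and $1/(\tau-1)<R<1$, the limit in the second part exceeds one.

In those examples all sufficiently accurate span predictors misfit too. The residual $r_*$ of $u_*$ is orthogonal to the columns of $\Sigma Z$, so $\|r-r_*\|^2=\mathcal E(u)-\mathcal E(u_*)$. Hence, with probability tending to one, every span predictor satisfies

$$\sqrt{L(u)}\ge\sqrt{L(u_*)}-(\sqrt\tau+2)\sqrt{\mathcal E(u)-\mathcal E(u_*)}.$$

*Proof of the upper bound.* Let $V$ be the column space of $Z$. Let $Q$ and $P$ be the orthogonal projectors onto $V$ and $\Sigma V$. The residual $r=(I-P)\beta$ of $u_*$ depends on $Z$ only through $V$, and $\beta^\top r=\|r\|^2$.

By rotation invariance, $\mathbb E[ZZ^\top\mid V]$ is a constant multiple of $Q$. Taking traces shows that it equals $dQ$. Therefore

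$$\mathbb EL(u_*)=\tau\,\mathbb E\|Qr\|^2=\tau R-\tau\,\mathbb E\|(I-Q)r\|^2.\tag{22}$$

To bound the last term, we show that

$$\mathbb E\,\beta^\top ZZ^\top r\le n\,\mathbb E\,\beta^\top r.\tag{23}$$

Changing the signs of rows of $Z$ preserves its law and commutes with $\Sigma$. Both $\mathbb E[ZZ^\top(I-P)]$ and $\mathbb E[I-P]$ are therefore diagonal. It is enough to prove (23) for a coordinate target $\beta=e_j$.

Write $z_i\in\mathbb R^n$ for the rows of $Z$, and put

$$z=z_j,\qquad\gamma=\lambda_j,\qquad W_1=\sum_{i\ne j}\lambda_iz_iz_i^\top,\qquad W_2=\sum_{i\ne j}\lambda_i^2z_iz_i^\top.$$

Both matrices are positive definite almost surely, since $d-1\ge n$. Minimizing the risk $(1-\gamma z^\top\alpha)^2+\alpha^\top W_2\alpha$ gives

$$r_j=\frac1{1+\gamma^2z^\top W_2^{-1}z},\qquad \alpha=\gamma r_jW_2^{-1}z,\qquad Z^\top r=r_j(I-\gamma W_1W_2^{-1})z.\tag{24}$$

Thus

$$e_j^\top ZZ^\top r=r_j\|z\|^2-\gamma\,r_j\,z^\top W_1W_2^{-1}z.$$

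Condition on the other rows and use an eigenbasis of $W_2$. In this basis $r_j$ is even in every coordinate of $z$, so only the diagonal of $W_1W_2^{-1}$ contributes to the mean of the subtracted term. That diagonal is positive, so the subtracted term has nonnegative mean.

For the first term, the radius $\|z\|$ is independent of the direction of $z$. At each fixed direction, $r_j$ decreases with the radius. Chebyshev's association inequality gives $\mathbb E[r_j\|z\|^2]\le n\,\mathbb Er_j$. This proves (23).

By (23), $\mathbb E\,\beta^\top Qr\le R/\tau$, and so $\mathbb E\,\beta^\top(I-Q)r\ge(1-1/\tau)R$. Since $\mathbb E\|(I-Q)\beta\|^2=1-1/\tau$, Cauchy–Schwarz yields

$$\mathbb E\|(I-Q)r\|^2\ge(1-1/\tau)R^2.$$

Substitution into (22) proves (21). Appendix B constructs the examples that attain it. □

## 6 WITHOUT GAUSSIAN INPUTS, MISFITTING CAN BE PERMANENT

In a Gaussian problem, every example carries every nuisance block. A mixture can instead give each block its own subpopulation. Using blocks modeled on the stylized design of Ranade & Sahai (2026), this removes the need for gaps.

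**Proposition 4** (A bounded problem with no gaps). *Let $0<\epsilon_n\to0$. There is one distribution with $\|x\|^2\le2$ and a noiseless linear label of magnitude one for which the following hold. A learned span predictor has expected risk $O(\log n/n)$. For all large $n$ and every training set, each span predictor with $L\le L_0$ has risk at least $\epsilon_n$.*

*Proof.* Choose strictly increasing positive integers $M_k$ such that $M_k\ge4n$ whenever $\epsilon_n>2^{-k-4}$. Draw a type $k\ge1$ with probability $2^{-k}$, and then an atom $j$ uniformly from $\{1,\dots,M_k^2\}$. With orthonormal vectors $e_{k,j}$, let

$$x=M_k^{-1/2}e_{k,0}+e_{k,j},\qquad y=\sum_{k'}M_{k'}^{1/2}\,e_{k',0}^\top x=1.$$

The learner reads $M_k$ from $\|x\|$. It gives each of the $n_k$ examples of type $k$ the coefficient $1/[n_k(M_k^{-1}+M_k^{-2})]$. If $f_j$ is the frequency of atom $j$ among them, the prediction error at that atom is $(f_j-M_k^{-2})/(M_k^{-1}+M_k^{-2})$. Given $n_k\ge1$, its mean square is at most $1/n_k$. An unseen type has risk one. Since $\mathbb E[1/(n_k+1)]\le2^k/n$, the expected risk is at most $\sum_k\min(2^{-k},2/n)=O(\log n/n)$.

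For large $n$, choose $k$ with $2^{-k-4}<\epsilon_n\le2^{-k-3}$, so that $M_k\ge4n$. Suppose a span predictor puts total coefficient $A_j$ on atom $(k,j)$. It predicts $c+A_j$ there, where $c=\sum_jA_j/M_k$. Summing over the $s$ observed atoms of this type gives $(s+M_k)c$.

If $L\le L_0=1$, the absolute training predictions sum to at most $2n$. Hence $|c|\le1/2$. At least half the atoms of type $k$ are unseen and receive the prediction $c$. The risk is at least $2^{-k}/8\ge\epsilon_n$. □

## GUIDE TO THE PROOFS

| Main-text conclusion | What remains | Where |
|---|---|---|
| Theorem 1(a) | Lemma 2 | Appendices A.1–A.2 |
| Theorem 1(b) | Risk bounds (A.3) and (A.5) | Appendices A.1 and A.3 |
| Theorem 3 | Examples attaining the bound | Appendix B |

## A GAUSSIAN ESTIMATES FOR AN ARBITRARY SPECTRUM

We use Gordon's comparison inequalities together with Gaussian concentration (Gordon, 1985; see also Davidson & Szarek, 2001). Let $Z$ have $n$ columns and independent standard Gaussian entries. For a fixed diagonal $M$ with $\|M\|_{\rm op}\le1$ and $\|M\|_F<\infty$, with probability at least $1-2e^{-t^2/2}$,

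$$\big|\,\|MZ\alpha\|-\|M\|_F\,\big|\le\sqrt n+2+t\quad\text{for every unit }\alpha.\tag{A.1}$$

The case of infinitely many rows follows by truncation. In particular, the deviation is at most $2\sqrt n$ with probability tending to one, uniformly in $M$. Also, $\|Z^\top v\|\le2\sqrt n\|v\|$ with probability tending to one, uniformly in a deterministic $v$. Each argument below intersects finitely many such events.

### A.1 SOLVING FOR THE STRONG COORDINATES

Let $J$ be a deterministic set with $|J|\le n/32$, and let $T$ be its complement. Define

$$\alpha=Z_J^\top(Z_JZ_J^\top)^{-1}\Sigma_J^{-1}\beta_J,\qquad B_J=\|\Sigma_J^{-1}\beta_J\|,$$

with $\alpha=0$ if $J$ is empty. By (A.1) applied to $Z_J^\top$, its smallest singular value is at least $\sqrt n/2$ with probability tending to one. On that event,

$$r_J=0,\qquad r_T=\beta_T-\Sigma_TZ_T\alpha,\qquad \|\alpha\|\le2B_J/\sqrt n.\tag{A.2}$$

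The vector $\alpha$ is independent of $Z_T$, so $Z_T\alpha=\|\alpha\|g$ for a standard Gaussian sequence $g$. Thus

$$\sqrt{\mathcal E(X\alpha)}\le\|\beta_T\|+\frac{2B_J}{\sqrt n}\|\Sigma_Tg\|,\qquad \mathbb E\|\Sigma_Tg\|^2=\operatorname{tr}\Sigma_T^2.\tag{A.3}$$

*Proof of (7).* Write $b=b_n$, take $J=\{j:\lambda_j>b\}$, and let $u_{\rm fit}=X\alpha$. By (4),

$$|J|\le n/\kappa,\qquad \operatorname{tr}\Sigma_T\le bn/\kappa,\qquad \operatorname{tr}\Sigma_T^2\le b^2n/\kappa.$$

Both $\|\beta_T\|$ and $bB_J$ are at most $\sqrt{H(b)}$. The function $g\mapsto\|\Sigma_Tg\|$ is $b$-Lipschitz, so it is at most $2b\sqrt{n/\kappa}$ with probability tending to one. Now (A.3) gives the risk bound.

Applying (A.1) with $M=(\Sigma_T/b)^{1/2}$ gives $\|Z_T^\top\Sigma_TZ_T\|_{\rm op}\le9nb$. By (A.2),

$$\sqrt{L(u_{\rm fit})}\le2\|\beta_T\|+18\,bB_J\le20\sqrt{H(b)}.\qquad\square$$

### A.2 BOUNDS THAT APPLY TO EVERY SPAN PREDICTOR

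*Proof of (5) and (6).* Write $a=a_n$, and put

$$\Theta=\operatorname{diag}\big(\min(1,a/\lambda_j)\big),\qquad M=\Theta\Sigma/a,\qquad v=\Theta\beta.$$

Then $\|M\|_{\rm op}\le1$, $\|M\|_F^2=\kappa n$, and $\|v\|^2=H(a)$. With probability tending to one, $\|Z^\top Mv\|\le2\sqrt n\|v\|$, and $\|MZ\alpha\|\ge\frac12\sqrt{\kappa n}\|\alpha\|$ for every $\alpha$.

Every vector $w=aMZ\alpha$ therefore satisfies $|v^\top w|\le(4/\sqrt\kappa)\|v\|\|w\|$. Since $\Theta r=v-w$,

$$\|r\|^2\ge\|v-w\|^2\ge(1-16/\kappa)\max\{\|v\|^2,\|w\|^2\}.\tag{A.4}$$

This proves (5). Because $\kappa\ge32$, it also gives $\|v\|\le\sqrt2\|r\|$ and $\|\alpha\|\le3\|r\|/(a\sqrt{\kappa n})$.

Now take $J=\{j:\lambda_j>a\}$, with complement $T$. Then $|J|\le\kappa n$, $\|\beta_T\|\le\|v\|$, and $\operatorname{tr}\Sigma_T\le a\,q(a)$. Since $q(a)\ge\kappa n$, with probability tending to one,

$$\|Z_J\|_{\rm op}\le2\sqrt{\kappa n},\qquad \|Z_T^\top\beta_T\|\le2\sqrt n\|v\|,\qquad \|Z_T^\top\Sigma_TZ_T\|_{\rm op}\le4a\,q(a).$$

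Apply these bounds to $Z^\top r=Z_J^\top r_J+Z_T^\top\beta_T-Z_T^\top\Sigma_TZ_T\alpha$, and use $q(a)=\kappa n\,\rho(a)$. The result is

$$\sqrt{L(X\alpha)}\le\big(2\sqrt\kappa+3+12\sqrt\kappa\,\rho(a)\big)\|r\|\le15\sqrt\kappa\,\rho(a)\|r\|.\qquad\square$$

### A.3 LEAST SQUARES NEARLY MATCHES THE SMALLER SPAN

Let the spectrum be infinite, and let $n_1=\lfloor\varepsilon n\rfloor$ with $0<\varepsilon\le1/10$. Condition on the first $n_1$ inputs, and let $R_1$ be the best risk in their span.

Inner products with these inputs give $n_1$ jointly Gaussian features, whose covariance is nonsingular almost surely. The label is its best linear prediction from these features plus independent Gaussian noise of variance $R_1$. After whitening, least squares on the remaining pairs has risk $R_1(1+\|F^\dagger\zeta\|^2)$. Here $F$ is an $(n-n_1)\times n_1$ standard Gaussian matrix, and $\zeta$ is an independent standard Gaussian vector.

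The projection of $\zeta$ onto the columns of $F$ has squared norm $\chi^2_{n_1}$. With probability tending to one, this is at most $2\varepsilon n$, and $\sigma_{\min}(F)\ge\sqrt n/2$ by (A.1). On that event,

$$\mathcal E(\widehat u_\varepsilon)\le(1+8\varepsilon)R_1.\tag{A.5}$$

## B IRRELEVANT STRONG DIRECTIONS ATTAIN THE DIMENSION BOUND

**One spike.** Take $h$ samples, one label-bearing spike of strength $\gamma$, and $d_0\ge h$ unit nuisance directions. In (24), $W_1=W_2=W$ is the nuisance Gram matrix. Thus, with $z\in\mathbb R^h$,

$$\mathcal E(u_*)=\frac1{1+\gamma^2z^\top W^{-1}z},\qquad \|Z^\top r\|^2=(\gamma-1)^2\,\mathcal E(u_*)^2\,\|z\|^2.\tag{B.1}$$

If $h=n$ and $d_0/n\to\tau>1$, then $z^\top W^{-1}z\to1/(\tau-1)$ in probability. Maximizing over $\gamma\ge1$ shows that the largest value of $L(u_*)/L_0$ tends to $(\sqrt\tau-1)^2/4$, with maximizer $\gamma\to1+\sqrt\tau$. This limit exceeds one exactly when $\tau>9$.

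**Adding irrelevant spikes.** Fix $\tau>1$ and $R\in(0,1)$. Put

$$d=\lfloor\tau n\rfloor,\quad h=\lfloor\sqrt n\rfloor,\quad p=n-h,\quad d_0=d-p-1,\quad \gamma^2=\frac{d_0}h\cdot\frac{1-R}R.$$

Take $\Sigma=\operatorname{diag}(\Gamma I_p,\gamma,I_{d_0})$ and $\beta=e_{p+1}$. Let $J$ be the first $p$ coordinates and $T$ the rest. Let the columns of $O$ and $O_\perp$ be orthonormal bases of $\ker Z_J$ and its orthogonal complement, chosen using only $Z_J$. Then $Z_TO$ and $Z_TO_\perp$ are independent standard Gaussian matrices with $h$ and $p$ columns.

Fix $Z$ and let $\Gamma\to\infty$. The column space of $\Sigma Z$ is spanned by the columns of

$$\begin{pmatrix}I_p&0\\ \Gamma^{-1}\Sigma_TZ_TZ_J^\dagger&\Sigma_TZ_TO\end{pmatrix}.$$

The limiting matrix has full column rank almost surely, so the projectors converge. The best span residual therefore converges to $(0,r_T)$, where $r_T$ is the residual of the one-spike problem with design $Z_TO$. This residual is independent of $Z_TO_\perp$.

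By (B.1), the limiting risk $\mathcal E_\infty$ and training loss $L_\infty$ satisfy

$$\mathcal E_\infty=\frac1{1+\gamma^2z^\top W^{-1}z},\qquad nL_\infty=(\gamma-1)^2\mathcal E_\infty^2\|z\|^2+\mathcal E_\infty\,\chi_p^2.$$

As $n\to\infty$, we have $\gamma\to\infty$, $p/n\to1$ and $d_0/n\to\tau-1$. Also $\|W/d_0-I_h\|_{\rm op}\to0$ and $\|z\|^2/h\to1$ in probability. Hence

$$\mathcal E_\infty\xrightarrow{\mathbb P}R,\qquad L_\infty\xrightarrow{\mathbb P}(\tau-1)R(1-R)+R=\tau R-(\tau-1)R^2.$$

For each $n$, choose a finite $\Gamma$ so large that both losses of $u_*$ are within $1/n$ of $\mathcal E_\infty$ and $L_\infty$ with probability at least $1-1/n$. This proves convergence in probability. Finally, $\mathcal E(u_*)\le1$ and $L(u_*)\le\|Z\|_{\rm op}^2/n$, which is uniformly integrable by (A.1). Convergence in mean follows, completing Theorem 3. □

## C RELATIONS TO INTERPOLATION AND MISFITTING RESULTS

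**Earlier misfitting bounds.** The argument for (20) adapts the converse of Anonymous (2026, Theorem 1). In that theorem's window, the best span predictor's training loss is asymptotically $d_0/n$ times its risk. Inequality (21) shows that no Gaussian covariance of the same dimension can improve that leading factor in expectation. It also supplies the term $-(\tau-1)R^2$, which decides the answer at bounded $\tau$. In that paper, irrelevant strong directions obstruct constant-rate SGD without changing the leading best-span losses. Appendix B shows that $n-o(n)$ such directions do change those losses, and lower the threshold from nine to two.

**Spectral tools.** Splitting the spectrum into strong and weak coordinates follows Bartlett et al. (2020) and Tsigler & Bartlett (2023). Our $D(t)$ is a capped version of their second effective rank. The divergence (8) is an analogue of their observation that the reciprocal effective ranks of a summable spectrum cannot be summable. The learner $\widehat u_\varepsilon$ is Nyström regression (see Rudi et al., 2015), with the inputs that define the features held out of the fit.

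**Other constraints on training fit.** Cheng et al. (2022) and Cheng & Barber (2026) study when near-optimal prediction with noisy labels requires training error near zero or near the noise level. Wald et al. (2022) show that learned linear classifiers that interpolate with a margin can fail to be invariant across environments. Here the labels are noiseless, training and test pairs have one law, and the benchmark for training fit is the zero predictor.
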